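\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pex}{\mathcal{P}_{\mathrm{ex}}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Two Witnesses per Criterion:\\[4pt]
An Elementary Separation of Admissibility Geometries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A predictive system consists of a predictor, a sequential test, a
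prediction set, and an online strategy, and each part has its own
notion of optimality.  \citet{polson2026} proved that the four
resulting classes of systems are pairwise non-nested, even when the
parts being compared must be active.  We give a short, self-contained
proof in the same setting.  It uses no Bayes-admissibility theorem, no
martingale theory, and no regret bound; the only probability theorem
it quotes is the strong law for coin tossing.  It also gives a stronger
conclusion: all sixteen membership patterns occur, with all four
coordinates active and all risks finite.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard cautionary example in decision theory is the forecaster who
ignores the data.  Suppose a coin has unknown bias
$\theta\in[\eta,1-\eta]$, and the forecaster always announces $\eta$.
No other rule does as well at $\theta=\eta$, so this one is admissible
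at every sample size.  It also never learns: at any other bias, its
average loss stays a fixed distance above the optimum.  Admissibility
and long-run optimality are therefore different requirements.

\citet{polson2026} extend this distinction to four criteria:
Blackwell admissibility of a predictor, anytime-valid admissibility of
an $e$-process, coverage admissibility of a prediction set, and
choice-based approachability (CApp) boundary-feasibility of a strategy.
Their main result (Theorems~5.21 and~6.11 there) states that, for any
two distinct criteria, some system satisfies the first and fails the
second, although neither of the two coordinates concerned is left at
its default value.  Their proof, the only one we know of, treats the
twelve ordered pairs in turn.  It draws on the admissibility of
full-support Bayes rules, the martingale characterization of
\citet{ramdas2022}, and a regret bound from universal coding
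\citep{cesabianchi2006}.

This note makes two contributions.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item \emph{A proof from the definitions.}  We remove all three of
those inputs.  A constant replaces the posterior mean, one bet on the
first toss replaces the sequential likelihood ratio, and consistency
replaces regret.  A single product construction replaces the twelve
cases.
\item \emph{Independence of the criteria.}  The same argument realizes
every pattern of membership in the four classes
(Theorem~\ref{thm:main}).  It avoids infinite risks, and applies
unchanged to Brier loss (Remark~\ref{rem:loss}).
\end{enumerate}

\paragraph{Earlier work.}
The ingredients are familiar; what is new is that so few suffice.  The
product space, the reuse of components across witnesses, the two
conformal witnesses, and the device of scaling down an $e$-process are
from \citet{polson2026}.  Admissibility of constant rules is folklore
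\citep[see][]{lehmann1998}, and Polson and Zantedeschi use it for one
of their twelve cases.  Our argument for the $e$-process is a special
case of the easy direction of the characterization of
\citet{ramdas2022}.  The uniform-rank calculation is the basic argument
of conformal prediction \citep{vovk2005}.  The successful strategy,
here as in the original proof, is that of \citet{krichevsky1981}.

\paragraph{Roadmap.}
Section~\ref{sec:primitives} recalls the model and the criteria.
Section~\ref{sec:separation} contains the theorem and its proof.
Section~\ref{sec:discussion} compares the two proofs.

\section{Primitive Objects}\label{sec:primitives}

The setting is the one in which \citet{polson2026} prove their theorem.
Fix $\eta\in(0,\frac12)$ and put $\Theta=[\eta,1-\eta]$.  Fix a null
value $\theta_0\in\Theta$ and a level $\alpha\in(0,1)$.  Under
$P_\theta$, the observations $X_1,X_2,\ldots$ are i.i.d.\
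$\mathrm{Bernoulli}(\theta)$.  Write $X^n=(X_1,\ldots,X_n)$,
$S_n=X_1+\cdots+X_n$, and $\cF_n=\sigma(X^n)$, with $S_0=0$ and $\cF_0$
trivial.  A forecast $p\in[0,1]$ incurs the log loss
\[
  L(\theta,p)=-\theta\log p-(1-\theta)\log(1-p).
\]
This is $+\infty$ for $p\in\{0,1\}$.  For $0<p<1$ it is finite, with
derivative $(p-\theta)/(p(1-p))$ in $p$.  Hence
\begin{equation}\label{eq:loss}
  L(\theta,\cdot)\text{ is strictly decreasing on }[0,\theta]
  \text{ and strictly increasing on }[\theta,1].
\end{equation}

\subsection{Predictive systems}

\begin{definition}[Predictive system]
A \emph{predictive system} $\Delta=(\delta,E,\hat C,\sigma)$ consists
of:
\begin{enumerate}[label=(\alph*),nosep]
\item randomized rules $\delta_n$, $n\ge1$, each assigning to every
  $x\in\{0,1\}^n$ a probability measure $\delta_n(x)$ on $[0,1]$;
\item a nonnegative adapted process $(E_n)_{n\ge0}$ with $E_0=1$;
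\item prediction sets $\hat C_n\subseteq\{0,1\}$ for $X_{n+1}$, built
  from $X^n$ and independent tie-breaking marks;
\item $\cF_{n-1}$-measurable forecasts $\sigma_n\in[0,1]$, $n\ge1$.
\end{enumerate}
The set of all such quadruples is $\Sigma$.  The default coordinates
are $\delta_n\equiv\frac12$, $E_n\equiv1$, $\hat C_n\equiv\{0,1\}$, and
$\sigma_n\equiv\frac12$.  A coordinate is \emph{active} if, for some
$\theta$, it departs from its default with positive
$P_\theta$-probability.
\end{definition}

\begin{definition}[Rank-indexed family]
Fix a score $s:\{0,1\}\to\mathbb{R}$; the original proof takes
$s(y)=y$.  For each $n\ge1$, fix a set $I_n\subseteq\{1,\ldots,n\}$ of
$m_n$ calibration indices.  Let the marks $U_{n,i}$ be i.i.d.\ uniform
on $(0,1)$ and independent of the data.  Order pairs lexicographically.
For $1\le k\le m_n+1$, let $q_{n,k}$ be the $k$th smallest among
$(+\infty,1)$ and the calibration pairs $(s(X_i),U_{n,i})$, $i\in I_n$,
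and put
\[
  \hat C_n^{(k)}=\bigl\{y\in\{0,1\}:(s(y),U_{n,n+1})\le q_{n,k}\bigr\}.
\]
These sets increase with $k$.  The family $\cG$ consists of the
processes $\hat C_n=\hat C_n^{(j_n)}$ with deterministic ranks $j_n$
(and $\hat C_0=\{0,1\}$).  The class $\Pex$ consists of the laws under
which the scores $s(X_i)$, $i\in I_n\cup\{n+1\}$, are exchangeable for
each $n$.  It contains every $P_\theta$.
\end{definition}

Put $k_n=\lceil(m_n+1)(1-\alpha)\rceil$.  As in the original proof, the
calibration sizes are chosen so that
\begin{equation}\label{eq:size}
  k_{n_0}\le m_{n_0}-1\qquad\text{for some }n_0.
\end{equation}
For example, one may take $m_n=n$ and any $n_0\ge2/\alpha$.

\subsection{The four criteria}

\begin{definition}[Criterion classes]
The classes $\fB,\fA,\fC,\fD\subseteq\Sigma$ are defined as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Blackwell.}  The risk of a rule is
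  $R(\theta,\delta_n)=\Ebb_\theta\int L(\theta,p)\,
  \delta_n(X^n)(\mathrm{d}p)$.  Another rule based on $X^n$
  dominates it if its risk is no larger at every $\theta\in\Theta$ and
  smaller at some $\theta$.  We put $\Delta\in\fB$ when no $\delta_n$
  is dominated.
\item \emph{Anytime-valid.}  Call $E$ an \emph{$e$-process} if
  $\Ebb_{\theta_0}E_\tau\le1$ for all stopping times $\tau$, where
  $E_\infty=\limsup_nE_n$.  An $e$-process $E'$ dominates $E$ if, under
  $P_{\theta_0}$, we have $E'_n\ge E_n$ almost surely for every $n$,
  and $E'_n>E_n$ with positive probability for some $n$.  We put
  $\Delta\in\fA$ when $E$ is an undominated $e$-process.
\item \emph{Coverage.}  Call $\hat C\in\cG$ \emph{feasible} if
  $P(X_{n+1}\in\hat C_n)\ge1-\alpha$ for all $n\ge1$ and $P\in\Pex$.
  A feasible $\hat C'\in\cG$ dominates $\hat C$ if the expected
  cardinalities satisfy $\Ebb_P|\hat C'_n|\le\Ebb_P|\hat C_n|$ for all
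  such $(n,P)$, strictly for at least one.  We put $\Delta\in\fC$ when
  $\hat C$ is feasible and undominated.
\item \emph{CApp.}  We put $\Delta\in\fD$ when, for every
  $\theta\in\Theta$,
  \[
    \frac1n\sum_{t=1}^nL(\theta,\sigma_t)\longrightarrow
    \inf_pL(\theta,p)=L(\theta,\theta)
    \qquad\text{in $P_\theta$-probability.}
  \]
\end{enumerate}
\end{definition}

\section{Criterion Separation}\label{sec:separation}

\paragraph{Intuition for Theorem~\ref{thm:main}.}
Each criterion inspects one coordinate, so it needs only one active
component that passes and one that fails.  For the three dominance
orders, the passing component attains a bound that no competitor can
beat: the least risk at $\eta$, null mean one, or the least feasible
rank.  The failing component is a visibly worse copy of it.  For CApp,
it is enough that the forecasts stay inside $(0,1)$ and converge to
$\theta$.

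\begin{theorem}[Independence of the four criteria]\label{thm:main}
For every $J\subseteq\{\fB,\fA,\fC,\fD\}$, there is a system
$\Delta_J\in\Sigma$, active in all four coordinates, that belongs to
the classes in $J$ and to none of the others.  Its predictor has finite
risk, its test is an $e$-process, and its set process is a feasible
member of $\cG$.

In particular, for any two distinct classes $\mathfrak X$ and
$\mathfrak Y$ among the four, $\Delta_{\{\mathfrak X\}}$ is active in
both coordinates and lies in $\mathfrak X\setminus\mathfrak Y$.
\end{theorem}

The last assertion is the separation theorem of \citet{polson2026}.
The witnesses, at times $n\ge1$, are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}cll@{}}
\toprule
Class & Passing component & Failing component\\
\midrule
$\fB$ & $\delta_n^+=\eta$ & $\delta_n^-=\eta/2$\\
$\fA$ & $E_n^+=X_1/\theta_0$ & $E_n^-=X_1$\\
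$\fC$ & $\hat C_n^+=\hat C_n^{(k_n)}$
      & $\hat C_n^-=\hat C_n^{(k_n+\mathbf 1\{n=n_0\})}$\\
$\fD$ & $\sigma_n^+=(S_{n-1}+\frac12)/n$ & $\sigma_n^-=\eta/2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}
Let $\Delta_J$ use the passing component for each class in $J$ and the
failing component for each other class.  Membership in a class depends
only on the corresponding coordinate, so it suffices to check the four
rows.

\smallskip\noindent
\emph{(i) Predictors.}  Suppose a rule $\delta'_n$ has
$R(\eta,\delta'_n)\le R(\eta,\delta_n^+)=L(\eta,\eta)$, that is,
\[
  \sum_{x\in\{0,1\}^n}P_\eta(X^n=x)
  \int\bigl[L(\eta,p)-L(\eta,\eta)\bigr]\,\delta'_n(x)(\mathrm{d}p)
  \;\le\;0.
\]
Every weight $P_\eta(X^n=x)$ is positive, and by~\eqref{eq:loss} the
integrand is positive unless $p=\eta$.  So each $\delta'_n(x)$ is the
point mass at $\eta$, and $\delta'_n=\delta_n^+$.  Thus $\delta_n^+$ is
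undominated.  It dominates $\delta_n^-$, because
$0<\eta/2<\eta\le\theta$ and~\eqref{eq:loss} give
\begin{equation}\label{eq:half}
  L(\theta,\theta)\le L(\theta,\eta)<L(\theta,\eta/2)<\infty
  \qquad\text{for all }\theta\in\Theta.
\end{equation}
Both predictors are active, since $\eta<\frac12$.

\smallskip\noindent
\emph{(ii) Tests.}  Since $\cF_0$ is trivial, a stopping time $\tau$ is
either identically $0$ or everywhere at least $1$.  Accordingly
$E^+_\tau$ is either $1$ or $X_1/\theta_0$, and has null mean one.  As
$0\le E^-\le E^+$, both are $e$-processes.  On $\{X_1=1\}$ we have
$E_1^+>E_1^-$, so $E^+$ dominates $E^-$.  If an $e$-process $E'$ has
$E'_n\ge E_n^+$ almost surely, then $E'_n-E_n^+$ is nonnegative with
null mean at most $1-1=0$, so it vanishes almost surely.  Thus $E^+$ is
undominated.  Both tests are active, since $E_1^\pm=0$ on $\{X_1=0\}$.

\smallskip\noindent
\emph{(iii) Sets.}  Under any $P\in\Pex$, the $m_n$ calibration pairs
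and the test pair $(s(X_{n+1}),U_{n,n+1})$ are exchangeable and almost
surely distinct.  The rank of the test pair among them is therefore
uniform on $\{1,\ldots,m_n+1\}$.  The test pair is at most $q_{n,k}$
exactly when this rank is at most $k$, so
\begin{equation}\label{eq:rank}
  P\bigl(X_{n+1}\in\hat C_n^{(k)}\bigr)=\frac{k}{m_n+1}.
\end{equation}
Hence ranks $(j_n)$ are feasible if and only if $j_n\ge k_n$ for all
$n$.  Both $\hat C^+$ and $\hat C^-$ are feasible, and $\hat C^+$ is
undominated because it is contained in every feasible process.
By~\eqref{eq:rank} and~\eqref{eq:size},
\[
  P_\eta\bigl(X_{n_0+1}\in\hat C_{n_0}^+\bigr)
  <P_\eta\bigl(X_{n_0+1}\in\hat C_{n_0}^-\bigr)<1.
\]
So each inclusion in
$\hat C_{n_0}^+\subseteq\hat C_{n_0}^-\subseteq\{0,1\}$ is strict with
positive $P_\eta$-probability.  The first shows that $\hat C^+$
dominates $\hat C^-$, and the second that both are active.

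\smallskip\noindent
\emph{(iv) Strategies.}  Fix $\theta\in\Theta$.  We have
$0<\sigma_n^+<1$ for all $n$, and $\sigma_n^+\to\theta$ almost surely
under $P_\theta$ by the strong law of large numbers.  The losses
$L(\theta,\sigma_n^+)$ are therefore finite and, by continuity, tend to
$L(\theta,\theta)$ almost surely.  Their Ces\`aro averages have the
same limit, almost surely and hence in probability, so $\sigma^+$
passes.  The average loss of $\sigma^-$ is the constant
$L(\theta,\eta/2)$, so it fails by~\eqref{eq:half}.  Both strategies
are active, since $\sigma_2^+\in\{\frac14,\frac34\}$ and
$\eta/2\ne\frac12$.
\end{proof}

\paragraph{Interpretation.}
No conjunction of three criteria implies the fourth, or its negation.
As in the original theorem, each failure of $\fB$, $\fA$, or $\fC$ is a
dominance failure: the component is a valid member of its comparison
class, and an explicit competitor beats it.

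\begin{remark}[Other losses]\label{rem:loss}
The loss enters only through~\eqref{eq:loss} and its finiteness and
continuity for $0<p<1$.  The theorem therefore also holds for the
bounded Brier loss
$\theta(1-p)^2+(1-\theta)p^2=(p-\theta)^2+\theta(1-\theta)$.
\end{remark}

\begin{remark}[Scope of the setting]
Separation is not true in every decision problem: for the zero loss,
$\fB=\fD=\Sigma$.  Some condition like~\eqref{eq:size} is also needed,
since if $k_n=m_n+1$ for all $n$, the inactive default is the only
feasible member of $\cG$.  By contrast, it does not matter whether the
marks $U_{n,i}$ are treated as external randomization or adjoined to
the filtration at time $n\ge1$.  In the latter case $\cF_0$ is still
trivial, and averaging over the marks turns any predictor into a
randomized rule with the same risk.
\end{remark}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} lists what each proof needs at each step.  Most
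of the saving comes from asking of a witness only what its criterion
demands.  Blackwell admissibility does not require learning, so no
posterior is needed.  Anytime-valid admissibility does not require
power, so one bet is enough.  CApp boundary-feasibility requires neither
a rate nor a guarantee on individual sequences, so no regret bound is
needed.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
Step & \citet{polson2026} & This note\\
\midrule
$\fB$ & Truncated Jeffreys posterior, admissibility of full-support
  Bayes rules, a constant rule, and two rules of infinite risk
  & Two constant rules\\
$\fA$ & Mixture likelihood ratio and the martingale characterization of
  admissible $e$-processes
  & $\Ebb_{\theta_0}[X_1/\theta_0]=1$\\
$\fC$ & Uniform rank, and a separate analysis of binary thresholds for
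  strict dominance
  & Uniform rank\\
$\fD$ & Logarithmic regret bound, law of large numbers, and a
  martingale-difference estimate
  & Law of large numbers\\
Assembly & Twelve ordered pairs & One product\\
\bottomrule
\end{tabularx}
\end{table}

The proof also shows what the theorem rests on.  The space $\Sigma$
imposes no relation between coordinates, so separation amounts to each
criterion accepting one active component and rejecting another.  If all
four components must be derived from a single forecaster, the product
construction is unavailable.  Which guarantees transfer in such a
system is a separate question, whose answer depends on how the
components are linked.

\end{document}
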